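# Scaled relative graphs for system synthesis: approximating any Nyquist diagram on sparse spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled relative graph (SRG) of a linear time invariant system is the hyperbolic convex hull of its Nyquist diagram, but causality allows few curves to be Nyquist diagrams. We show that nonlinear systems remove this restriction, to any positive tolerance, for bounded signals with sparse spectra. Take any continuous, conjugate symmetric, scalar frequency response on a bounded band. We construct a causal, time invariant system which approximates it on every signal of amplitude at most one whose spectrum occupies a given number of subintervals of sufficiently small total length, wherever they lie. The SRG of this system, over all of $L_2$, is arbitrarily close to the hull of the prescribed curve. A feedback version holds for compact families of linear plants with a common linear stabilizer, and for any deformation of the controller's frequency response which avoids the critical point. For Gaussian noise with a bounded spectral density, the linear limitations persist within the same class of systems.

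## I. Introduction

The Scaled Relative Graph (SRG) of Ryu, Hannah and Yin [1] plots the gain and phase shift between all pairs of trajectories of an operator. Chaffey, Forni and Sepulchre [2], [3] showed that the SRG of a linear time invariant (LTI) system is the hyperbolic convex hull of its Nyquist diagram; see also [4], [5]. They proposed the SRG as a basis for graphical nonlinear design, and asked in [6] how nonlinearity might be used to shape performance.

In classical design, the Nyquist diagram cannot be drawn freely. Causality ties phase to gain, and gives rise to the sensitivity integrals [7], [8]. Nonlinear elements which evade these relations have been studied since Clegg [9], [10]. They are usually judged by their describing function, which only under-approximates the SRG [2]. Incremental robustness guarantees, however, come from the SRG itself. How far must the SRG extend beyond the hull of a curve, if that curve is not the frequency response of any causal LTI system?

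In this paper, we show that the excess can be made arbitrarily small. On a bounded band, any continuous, conjugate symmetric curve can be approximated by a causal nonlinear system whose whole SRG approximates the hull of the curve (Theorem 1). Gain bounds, passivity indices and lower gain bounds are thus retained simultaneously, although the last of these are not convex constraints. The response is prescribed on bounded signals with sparse spectra, including sums of many sinusoids of unknown frequencies. Theorem 2 gives the corresponding principle for feedback. Starting from an LTI controller that stabilizes a compact family of plants, the frequency response may be deformed without regard to causality, provided no Nyquist diagram crosses the critical point. These results concern scalar loops, and hold to any positive tolerance.

Frequency responses of given nonlinear systems are defined and bounded in [11]–[14]. Our question is the inverse one. Adaptive controllers can reject sinusoids of unknown frequency [15], while sensitivity limitations persist in nonlinear loops with broadband disturbances [16]. We know of no earlier construction which prescribes both a general frequency response and the whole SRG.

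Our system is a relative of the adaptive line enhancer [17]. Its coefficients come from the peak functions behind the Rudin–Carleson theorem [18], and its sensitivity is bounded by a form of the Clark–Aleksandrov inequality for normalized Cauchy transforms [19]. We also use frozen-time estimates, as in [20], and the asymptotic functional calculus of Connes and Higson [21]. The new ingredient is an adaptation law whose contribution to the incremental gain is arbitrarily small, for all inputs.

We begin in Section II by bounding the SRG of a system by those of its linearizations. Section III states the realization theorem and its limitation for noise. The adaptive filter is constructed in Section IV. Finally, Section V proves the feedback theorem and deduces the realization theorem.

## II. Scaled relative graphs

Let $L_2$ be the space of real square integrable signals on $\mathbb R$. Let $S_s$ be the delay by $s$, and $S=S_1$. A *system* is a map $R:L_2\to L_2$ which commutes with every $S_s$. It is *regular* if it is continuously Fréchet differentiable and has finite incremental gain (Lipschitz constant). It has *finite memory* and *delay* $\theta\ge0$ if, for some $T$, its output on any interval $[a,b]$ depends only on its input on $[a-T,b-\theta]$. Causal systems extend to locally square integrable inputs which vanish for $t<0$. Finite memory systems extend to all locally square integrable inputs.

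The set $\operatorname{SRG}(R)$ consists of the numbers
$$z=\frac{\|\Delta y\|}{\|\Delta u\|}e^{\pm j\angle(\Delta u,\Delta y)},$$
where $\Delta u=u_1-u_2\ne0$ and $\Delta y=Ru_1-Ru_2$. We use the coordinates $\kappa(z)=(\operatorname{Re}z,|z|^2)$, in which
$$\kappa(z)=\frac{\big(\langle\Delta u,\Delta y\rangle,\ \|\Delta y\|^2\big)}{\|\Delta u\|^2}.\tag{1}$$
The map $\kappa$ straightens vertical lines and circles centred on the real axis. It agrees with the Beltrami–Klein map of [2] up to a projective transformation. The closed *h-convex hull* of a bounded set $Z$, together with its mirror image, is therefore
$$\operatorname{hull}Z=\kappa^{-1}\big(\overline{\operatorname{conv}}\,\kappa(Z)\big).$$
On bounded parts of the closed upper half plane, $\kappa$ and its inverse are uniformly continuous. Approximation may thus be measured in either set of coordinates.

We recall the Hadamard–Lévy theorem [22]. If a $C^1$ map of a Banach space has invertible derivatives, whose inverses have norm at most $M$, then it is a diffeomorphism onto the space. Its inverse has Lipschitz constant at most $M$.

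**Proposition 1.** *If $R$ is a regular system, then*
$$\operatorname{SRG}(R)\subseteq\operatorname{hull}\bigcup_{u\in L_2}\operatorname{SRG}(DR(u)).$$

*Proof.* A closed convex set is an intersection of half planes. By (1), it suffices to show that each of the inequalities
$$\pm\langle\Delta u,\Delta y-c\Delta u\rangle\ge0,\qquad \|\Delta y-c\Delta u\|\le r\|\Delta u\|,\qquad \|\Delta y-c\Delta u\|\ge r\|\Delta u\|$$
passes from the linearizations to $R$. The first two pass by integration along a segment.

For the third, let $r>0$. The operator $DR(0)-cI$ commutes with shifts, so it is a scalar Fourier multiplier. Being bounded below, it is invertible. Among operators bounded below by $r$, the invertible ones form an open and closed set. By connectedness, every $DR(u)-cI$ is invertible, with inverse of norm at most $1/r$. The Hadamard–Lévy theorem gives the result. ∎

## III. Scaled relative graphs of systems with a prescribed Nyquist diagram

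### A. Sparse spectra

Define
$$\|u\|_{\rm rms}^2=\limsup_{t_1\to\infty}\frac1{t_1}\int_0^{t_1}u^2.$$
The incremental gain of a causal system also bounds its increments in this seminorm. A signal has *power spectrum* $\nu$ if, for every $s$,
$$\lim_{t_1\to\infty}\frac1{t_1}\int_0^{t_1}u(t)u(t-s)\,dt=\int e^{j\omega s}\,d\nu(\omega).$$

**Definition 1.** The class $\mathcal S(K,\eta)$ consists of the signals which vanish for $t<0$, satisfy $|u(t)|\le1$, and have a power spectrum with mass at most $\eta$ outside some union of $K$ closed intervals of total length at most $\eta$.

The intervals depend on the signal. For every $\eta>0$, the class contains all sums of at most $K/2$ sinusoids that are bounded by one, with no separation between frequencies. Any signal bounded by one whose spectrum is singular with respect to Lebesgue measure belongs to it for large enough $K$.

A *frequency response* is a continuous function $N$ on $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ with $N(-\omega)=\overline{N(\omega)}$. Causality is not assumed. Let $\mathcal W$ be the Banach algebra of responses $c+\hat k$, with $c$ real, $k$ real and integrable, and norm $|c|+\|k\|_1$. Let $\mathcal W_+$ be its causal part.

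If $u$ is bounded with spectrum $\nu$ and $N\in\mathcal W$, then $Nu$ has spectrum $|N|^2\nu$. Every frequency response $N$ is a uniform limit of elements $N_i\in\mathcal W$ with compactly supported kernels. We may therefore define $\|y-Nu\|_{\rm rms}=\lim_i\|y-N_iu\|_{\rm rms}$. This depends only on the values of $N$ on the support of $\nu$.

### B. Nonlinear SRGs and the Nyquist diagram

**Theorem 1.** *Let $N:[-W,W]\to\mathbb C$ be continuous, with $N(-\omega)=\overline{N(\omega)}$, and let $\varepsilon>0$. There is $\eta>0$ such that, for every $K$, some regular, causal, finite memory system $R$ has both of the following properties.*

1. *$\|Ru-Nu\|_{\rm rms}\le\varepsilon$ for every $u\in\mathcal S(K,\eta)$ with spectrum supported in $[-W,W]$.*
2. *The Hausdorff distance between $\operatorname{SRG}(R)$ and $\operatorname{hull}N([-W,W])$ is at most $\varepsilon$.*

The proof is given in Section V. The SRG in the second property is taken over all of $L_2$, without restriction on amplitude or spectrum. Since the unit circle is its own hull, we obtain nearly lossless systems with arbitrary phase.

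**Corollary 1.** *If $N(\omega)=e^{j\vartheta(\omega)}$, with $\vartheta$ real, continuous and odd, the system of Theorem 1 satisfies*
$$(1-\varepsilon)\|u_1-u_2\|\le\|Ru_1-Ru_2\|\le(1+\varepsilon)\|u_1-u_2\|$$
*for all $u_1,u_2\in L_2$.*

For $\vartheta(\omega)=\omega$, this causal system approximates a time advance. The tolerance in Corollary 1 cannot be removed. An exact isometry fixing zero is linear, and causal transfer functions of gain one cannot converge to $e^{j\omega}$ on a band: a weak-* limit would equal the unbounded function $e^s$ in the right half plane.

### C. Inputs with a spectral density

Some restriction on the spectrum is necessary. The following argument uses the familiar best linear approximation for Gaussian inputs; compare [23].

**Proposition 2.** *Let $R$ be a regular, causal, finite memory system with incremental gain $\gamma$. Let $u$ be a centred stationary Gaussian process with bounded spectral density $f$. There is a causal transfer function $G$, with $\|G\|_\infty\le\gamma$, such that for each $N\in\mathcal W$, almost surely,*
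$$\|Ru-Nu\|_{\rm rms}^2\ge\int|G-N|^2f\,d\omega .$$

*Proof.* Finite memory allows $DR(u)$ to be defined along sample paths. Its expectation $G$ is causal, commutes with shifts, and has norm at most $\gamma$. Let $r$ be the covariance function of $u$. For compactly supported $a,b\in L_2$, Gaussian integration by parts gives
$$\mathbb E[\langle a,Ru\rangle\langle b,u\rangle]=\langle a,G(r*b)\rangle=\mathbb E[\langle a,Gu\rangle\langle b,u\rangle].$$
Thus $\langle a,Ru-Gu\rangle$ is orthogonal to all linear functionals of $u$, and
$$\mathbb E\langle a,Ru-Nu\rangle^2\ge\int|\hat a|^2|G-N|^2f\,d\omega.$$
Take $a=\sigma^{-1}1_{[0,\sigma]}$ and let $\sigma\to0$. By Jensen's inequality, the left side is at most the mean power of $Ru-Nu$. This equals its time average, since $u$ is ergodic. ∎

## IV. Linearizations of an adaptive filter

We construct a delayed filter which passes the frequencies at which its past input is concentrated. Each of its linearizations is nearly self-adjoint and nearly time invariant.

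**Proposition 3.** *Given an integer $d\ge1$ and $\varepsilon>0$, there is $\eta>0$ with the following property. For every $K$, there are regular, finite memory systems $B_1,\dots,B_d$, with delay one and $DB_m(0)=0$, such that:*

1. *for every $u\in L_2$ there is a self-adjoint operator $A$, with $0\le A\le I$, satisfying*
$$\|DB_m(u)-A^m\|\le\varepsilon\quad(1\le m\le d),\qquad \|AS_s-S_sA\|\le\varepsilon\quad(|s|\le1);$$
2. *$\|B_mu-u\|_{\rm rms}\le\varepsilon$ for every $u\in\mathcal S(K,\eta)$ and $1\le m\le d$.*

Throughout this section, $\partial$ denotes a directional derivative with respect to the input signal.

### A. A filter for a finite record

For $x\in L_2$, put $r_k=\langle x,S^kx\rangle$. These are the moments of a symmetric positive measure $\nu_x$ on the unit circle, and $\|q(S)x\|^2=\int|q|^2d\nu_x$. Define
$$F_x(z)=r_0+2\sum_{k\ge1}r_kz^k,\qquad|z|<1.$$
Its real part is the Poisson integral of $\nu_x$. At each $z$, this is a nonnegative quadratic form in $x$. We write $\oint$ for the mean over the circle $|z|=\rho$.

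**Lemma 1.** *Let $J,\Gamma\ge1$, $0<\rho<1$ and $\lambda_1=e^J\Gamma$. For sufficiently large $n$, there are real polynomials $p_x$ of degree at most $n$, depending smoothly on $r_0,\dots,r_n$, with $p_x(0)=0$ and $p_0=0$. Whenever $\|x\|^2\le\Gamma$, they satisfy*
$$|p_x-\tfrac12|\le\tfrac12+C/J,\qquad|\operatorname{Im}p_x|\le C/J\qquad\text{on }|z|=1,\tag{2}$$
$$\|(\partial p_x)(S)x\|^2\le CJ^{-1}\|\partial x\|^2,\tag{3}$$
$$\|x-p_x(S)x\|^2\le2\oint\min(\operatorname{Re}F_x,\lambda_1)+CJ^{-2}\|x\|^2,\tag{4}$$
*where $C$ is an absolute constant.*

*Proof.* For $\operatorname{Re}F\ge0$, set
$$\phi(F)=\frac1J\int_\Gamma^{\lambda_1}\frac{F}{\lambda+F}\frac{d\lambda}\lambda=1-\frac1J\log\frac{\lambda_1+F}{\Gamma+F}.$$
The first expression is an average. It gives $|\phi-\frac12|\le\frac12$ and $|1-\phi|\le\lambda_1/(\lambda_1+\operatorname{Re}F)$. The second gives $|\operatorname{Im}\phi|\le\pi/(2J)$.

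Write $F=F_x$. We first prove the estimates with $\phi(F(\rho^2z))$ in place of $p_x(z)$, for which (2) is immediate. If $f$ is analytic in the unit disc, Poisson's inequality for the subharmonic function $|f(\rho z)|^2$, integrated against $\nu_x$, gives
$$\int|f(\rho^2z)|^2d\nu_x(z)\le\oint|f|^2\operatorname{Re}F.\tag{5}$$
Taking $f=1-\phi(F)$ proves (4).

For (3), put $X=\partial F$ and $Y_\lambda=X/(\lambda+F)$. The Cauchy–Schwarz inequality gives
$$|\operatorname{Re}X|\le2(\operatorname{Re}F\cdot\operatorname{Re}F_{\partial x})^{1/2}.$$
From $X^2+|X|^2=2X\operatorname{Re}X$ we obtain
$$\operatorname{Re}\frac{X^2}{\lambda+F}+|Y_\lambda|^2(\lambda+\operatorname{Re}F)=2\operatorname{Re}X\operatorname{Re}Y_\lambda.$$
The first term has mean $X(0)^2/(\lambda+r_0)\ge0$, and $\oint\operatorname{Re}F_{\partial x}=\|\partial x\|^2$. Taking means and applying Cauchy–Schwarz again,
$$\oint|Y_\lambda|^2(\lambda+\operatorname{Re}F)\le16\|\partial x\|^2.\tag{6}$$
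Since $\phi'(F)=J^{-1}\int_\Gamma^{\lambda_1}(\lambda+F)^{-2}d\lambda$,
$$|\phi'(F)X|^2\operatorname{Re}F\le\frac1{J^2}\int_\Gamma^{\lambda_1}|Y_\lambda|^2d\lambda\ \int_\Gamma^{\lambda_1}\frac{\operatorname{Re}F}{(\lambda+\operatorname{Re}F)^2}\,d\lambda.$$
The last integral is at most one. By (6), the mean of the left side is at most $16\|\partial x\|^2/J$. Now (3) follows from (5).

Finally, let $p_x$ consist of the Taylor terms of $\phi(F(\rho^2z))$ of degrees $1,\dots,n$. These depend smoothly on $r_0,\dots,r_n$. As $|\phi'|\le1/(J\Gamma)$, the omitted constant is at most $1/J$, and its derivative is at most $2\|\partial x\|/(J\sqrt\Gamma)$. We also have $|X|\le4\sqrt\Gamma\|\partial x\|/(1-\rho)$ on $|z|=\rho$. By Cauchy's estimates, the omitted tail and its derivative obey the same bounds as the constant once $n$ is large, uniformly in $x$. These errors are absorbed in (2)–(4). ∎

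Inequality (3) says that retuning the filter hardly changes its action on the record to which it is tuned. A causal filter must act on the *next* record, which we consider now.

### B. Tuning from the past

The parameters are chosen in the following order.

- Take a large integer $J$, and put $\Gamma=2^{J+3}$ and $\eta=1/(J\lambda_1)$.
- Given $K$, choose $\rho$ so that the Poisson kernel of radius $\rho$ has mass at most $\eta$ outside the arc of half width $\eta/K$.
- Take $n\ge2$ from Lemma 1, and put $\ell=dn$.
- Take a large $T_0\ge\ell$.

Below, constants $C$ depend only on $d$, while constants $C'$ may also depend on $J,\rho,n$. A term $o(1)$ tends to zero as $T_0\to\infty$, uniformly in the signals.

We first guard against large inputs. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$, with $|\chi'|\le2$. Define
$$E(t)=\frac1\ell\int_{t-2\ell}^{t-1}u^2,\qquad g(t)=\frac1J\sum_{i=1}^J\chi(2^{-i}E(t)),$$
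$$E_0(t)=\frac1\ell\int_{t-\ell}^tu^2,\qquad v(t)=\chi(2^{-J-1}E_0(t))\,u(t).$$
These signals have four properties.

(a) If $|u|\le1$, then $g=1$ and $v=u$.

(b) If $g(t)\ne0$, then $v=u$ on $[t-\ell,t-1]$. Indeed, $E_0\le E(t)<2^{J+1}$ there.

(c) On any interval of length $\ell$, the energy of $v$ is at most $2^{J+2}\ell$. To see this, consider the last time in the interval at which $E_0\le2^{J+2}$.

(d) On any interval of length $\ell$, the variation of $g$ is at most $8$. There, $E$ is a sum of two nonnegative monotone functions, and $\chi(2^{-i}E)$ varies only while both are at most $2^{i+1}$.

Let $\operatorname{Av}$ denote the average over $T\in[T_0,T_0^2]$ with respect to $dT/T$. Put
$$x_{s,T}=T^{-1/2}v\,1_{[s-T,s]},\qquad p_{s,T}=p_{x_{s,T}}.$$
By (c), $\|x_{s,T}\|^2\le\Gamma$. The filter used at time $t$ is
$$h_t=\operatorname{Av}\frac1T\int_{t-1-T}^{t-1}p_{s,T}\,ds.\tag{7}$$
For time varying Laurent polynomials $a_t(z)=\sum a_k(t)z^k$, write $(\operatorname{Op}(a)u)(t)=\sum a_k(t)u(t-k)$. We define
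$$B_mu=g^{2m}\operatorname{Op}(h^m)u.\tag{8}$$

These are finite memory systems with delay one. Their coefficients are built from bounded bilinear maps, smooth functions and averages, so they are $C^1$ functions of $u\in L_2$ with values in $L_\infty$. Hence $B_m$ is $C^1$. As $h=0$ when $u=0$, we have $DB_m(0)=0$.

The average over $T$ is needed because past and future records have similar spectra only on most time scales. For $0\le k\le n$, let $b_k(t)=\int_{t-1}^tv(\sigma)v(\sigma-k)\,d\sigma$. By (c), $|b_k|\le C'$. Measure the mismatch by
$$\beta_k(s,T)=\frac1T\int_s^{s+T}b_k-\frac1T\int_{s-T}^sb_k,\qquad\beta=\frac1T+\sum_{k=0}^n|\beta_k|.$$
Write $M_Tf(s)$ for the mean of $|f|$ over $[s-T,s+T]$, and $|q|_2$ for the Euclidean norm of the coefficients of a polynomial $q$.

**Lemma 2.** *Let $q_{s,T}$ be a continuous family of real polynomials of degree at most $n$, and let $q_t$ be its average as in (7). For an interval $I$, put $I'=I+[-1-T_0^2,0]$. Then*
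$$\int_I|\operatorname{Op}(q)v|^2\le\operatorname{Av}\int_{I'}\Big(\|q_{s,T}(S)x_{s,T}\|^2+C'|q_{s,T}|_2^2\,\beta\Big)ds.\tag{9}$$
*Moreover, for $T_0^2\le|I|<\infty$ and $f\in L_2$,*
$$\operatorname{Av}\int_I\beta\,ds\le o(1)|I|,\qquad\operatorname{Av}\int_{\mathbb R}\beta\,(M_Tf)^2ds\le o(1)\|f\|^2.\tag{10}$$

*Proof.* Jensen's inequality and Fubini's theorem bound the left side of (9) by
$$\operatorname{Av}\int_{I'}\frac1T\int_{s+1}^{s+1+T}|q_{s,T}(S)v|^2\,dt\,ds.$$
The inner mean is a quadratic form in the coefficients of $q_{s,T}$. By (c), its $(k,l)$ entry is within $C'/T$ of the mean of $b_{|k-l|}$ over $[s,s+T]$. The same holds for $\|q_{s,T}(S)x_{s,T}\|^2$, with the mean over $[s-T,s]$. This proves (9).

The function $\beta_k$ is the convolution of $b_k$ with a dilated Haar function $\psi$, and $\int_0^\infty|\hat\psi(\xi)|^2d\xi/\xi<\infty$. Apply Plancherel's theorem to the restriction of $b_k$ to the triple of a bounded interval $I$. This gives
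$$\int_0^{|I|}\int_I\beta_k^2\,ds\,\frac{dT}T\le C'|I|.$$
Carleson's embedding theorem [24, Ch. II] states that a measure $\mu$ with $\mu(I\times(0,|I|])\le c|I|$ for all $I$ satisfies $\int(M_Tf(s))^2d\mu\le Cc\|f\|^2$. Hence, for $|I|\ge T_0^2$,
$$\operatorname{Av}\int_I\beta_k^2\,ds\le\frac{C'|I|}{\log T_0},\qquad\operatorname{Av}\int\beta_k^2(M_Tf)^2ds\le\frac{C'\|f\|^2}{\log T_0}.$$
Now (10) follows from Cauchy–Schwarz and $\|M_Tf\|\le\|f\|$. ∎

### C. Proof of Proposition 3

Differentiate (8) in the direction $\delta=\partial u$. Using (b) in the last term,
$$DB_m(u)\delta=g^{2m}\operatorname{Op}(h^m)\delta+2m\,g^{2m-1}(\partial g)\operatorname{Op}(h^m)u+m\,g^{2m}\operatorname{Op}(h^{m-1}\partial h)v.\tag{11}$$
We estimate the three terms in turn, and then treat sparse inputs.

*The first term.* The coefficients of $h_t$ are bounded by $C'$, and their time derivatives by $C'/T_0$. For real Laurent polynomials of bounded degree with such bounds,
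$$\operatorname{Op}(a)\operatorname{Op}(b)=\operatorname{Op}(ab)+o(1),\qquad\operatorname{Op}(a)^*=\operatorname{Op}(\bar a)+o(1),$$
$$\|\operatorname{Op}(a)\|\le\sup_{t,\,|z|=1}|a_t(z)|+o(1),\tag{12}$$
where $\bar a(z)=a(1/z)$. The two identities follow by comparing coefficients. For the inequality, freeze $a$ on an interval of length $\sqrt{T_0}$, at a cost $o(1)$. Apply Plancherel's theorem to the input on this interval enlarged by the degree, and integrate over the position of the interval.

Put $H=\operatorname{Op}(h)$. The bounds (2) are convex, so they hold for $h_t$. For large $T_0$, (12) then gives
$$\|H-H^*\|\le C/J,\qquad\|H-\tfrac12I\|\le\tfrac12+C/J,\qquad\|\operatorname{Op}(h^m)-H^m\|\le C/J.$$
In particular, $H$ is within $C/J$ of a self-adjoint $H_0$ with $0\le H_0\le I$.

Although $g$ may change quickly, it nearly commutes with $H$. Let $\Pi_s$ be truncation to $t<s$, and $H_s=(I-\Pi_s)H\Pi_s$. Causality gives $(I-\Pi_s)H^*\Pi_s=0$, so $\|H_s\|\le\|H-H^*\|$. Also, $H_s$ involves only inputs on $[s-n,s]$ and outputs on $[s,s+n]$. Since $gH-Hg=\int g'(s)H_s\,ds$, property (d) and Cauchy–Schwarz give
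$$|\langle f,(gH-Hg)\delta\rangle|\le\frac CJ\int|g'(s)|\,\|f\|_{L_2[s,s+n]}\|\delta\|_{L_2[s-n,s]}\,ds\le\frac{8C}J\|f\|\|\delta\|.$$
Thus $A=gH_0g$ satisfies $0\le A\le I$ and $\|g^{2m}\operatorname{Op}(h^m)-A^m\|\le C/J$.

Next, $h_t(0)=0$, so the real and imaginary parts of $h_t$ have equal mean square on the unit circle. By (2), $|h_t|_2\le C/J$, and so
$$|(H\delta)(t)|^2\le CJ^{-2}\sum_{k=1}^n\delta(t-k)^2.$$
For $|s|\le1$, property (d) gives $\sum_{k=1}^n|g^2(t+k-s)-g^2(t+k)|^2\le C$. Therefore $\|(g^2(\cdot-s)-g^2)H\|\le C/J$. Since $S_sHS_{-s}=H+o(1)$, we obtain $\|AS_s-S_sA\|\le C/J$ for large $T_0$.

*The second term.* The function $\partial g$ vanishes outside the disjoint sets $\Omega_i=\{2^i<E<2^{i+1}\}$, $1\le i\le J$. On $\Omega_i$,
$$|\partial g(t)|^2\le\frac{C}{J^22^i\ell}\int_{t-2\ell}^t\delta^2.$$
Let $y=\operatorname{Op}(h^m)u$. Take an interval $I$ of length $\ell$ meeting $\Omega_i$, and put $s=\sup(I\cap\Omega_i)$. With the coefficients held fixed, $y$ on $I\cap\Omega_i$ depends only on $u$ on $[s-2\ell,s-1]$. The energy of $u$ there is at most $2^{i+1}\ell$. As $\|\operatorname{Op}(h^m)\|\le C$, we have $\int_{I\cap\Omega_i}y^2\le C2^i\ell$. Fubini's theorem gives
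$$\int_{\Omega_i}|\partial g|^2y^2\le CJ^{-2}\|\delta\|^2.$$
Summing over $i$, the second term of (11) has norm at most $CJ^{-1/2}\|\delta\|$.

The same calculation, with $E_0$, a single level and $y=u$, shows that $\|\partial v\|\le C\|\delta\|$.

*The third term.* Put $f(t)=\|\partial v\|_{L_2[t-1,t]}$, so that $\|f\|=\|\partial v\|$. Differentiate the correlations $r_0,\dots,r_n$ of $x_{s,T}$, and apply Cauchy–Schwarz on unit intervals. By (c) and the smoothness in Lemma 1,
$$|\partial p_{s,T}|_2\le C'M_Tf(s).\tag{13}$$
Apply (9) with $q_{s,T}=\partial p_{s,T}$ and $I=\mathbb R$. Since $\int\|\partial x_{s,T}\|^2ds=\|\partial v\|^2$, the estimates (3), (10) and (13) give
$$\|\operatorname{Op}(\partial h)v\|^2\le(C/J+o(1))\|\partial v\|^2.$$
For $0\le k\le\ell$, (7) and (13) also give
$$|\partial h_t-\partial h_{t-k}|_2\le C'T_0^{-1}\operatorname{Av}M_{4T}f(t).$$
By Jensen's inequality and (c), the product of $M_{4T}f$ with any shift of $v$ has norm at most $C'\|f\|$. Comparing coefficients, we conclude that
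$$\|\operatorname{Op}(h^{m-1}\partial h)v-\operatorname{Op}(h^{m-1})\operatorname{Op}(\partial h)v\|\le o(1)\|\partial v\|.$$
For large $T_0$, the third term of (11) therefore has norm at most $CJ^{-1/2}\|\delta\|$. This proves the first property with error $CJ^{-1/2}$. It also shows that $B_m$ has finite incremental gain.

*Sparse inputs.* Let $u\in\mathcal S(K,\eta)$ have spectrum $\nu$ and autocorrelation $r$. By (a), $g=1$ and $v=u$. The long-run mean of $F_{x_{s,T}}(z)$ over $s$ is
$$r(0)+2\sum_{k\ge1}(1-k/T)_+\,r(k)z^k.$$
On $|z|=\rho$, its real part is within $o(1)$ of the Poisson integral $U$ of $\nu$ modulo $2\pi$. Apply (9) with $q_{s,T}=1-p_{s,T}$. By (4), (10) and the concavity of $\min(\cdot,\lambda_1)$,
$$\|u-Hu\|_{\rm rms}^2\le2\oint\min(U,\lambda_1)+CJ^{-2}+o(1).$$

Enlarge each of the $K$ spectral intervals by $\eta/K$ at both ends. Modulo $2\pi$, they occupy a fraction at most $\eta$ of the circle, and contribute at most $\lambda_1\eta$ to the mean. By the choice of $\rho$, the rest of the circle contributes at most $2\eta$. Hence $\|u-Hu\|_{\rm rms}\le CJ^{-1/2}$ for large $T_0$.

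The operator norm of a causal linear operator bounds its gain in the rms seminorm. Telescoping and (12) now give $\|u-B_mu\|_{\rm rms}\le CJ^{-1/2}$.

Finally, choose $J$ so that $CJ^{-1/2}\le\varepsilon$. Then $J$ and $\eta$ depend only on $d$ and $\varepsilon$. ∎

## V. System design with scaled relative graphs

Consider the interconnection
$$e=P_{11}w+P_{12}u,\qquad y=P_{21}w+P_{22}u,\qquad u=Ry,$$
with scalar signals and $P_{ik}\in\mathcal W_+$. Write $R_P$ for the map from $w$ to $e$.

Unstable plants are included by first closing a stabilizing LTI loop. If $R$ is placed in parallel with a controller $C_0$ for a plant $G$, then $P_{22}=-G/(1+GC_0)$. The hypothesis below then says that $G(C_0+\Lambda)$ avoids $-1$.

**Theorem 2.** *Let $\mathcal P\subset\mathcal W_+^{2\times2}$ be compact. Let $\Lambda:\bar{\mathbb R}\times[0,1]\to\mathbb C$ be continuous, with each $\Lambda(\cdot,\tau)$ a frequency response and $\Lambda(\cdot,0)=0$. Suppose that $1-P_{22}\Lambda$ has no zeros for any $P\in\mathcal P$, and put*
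$$N_P=P_{11}+\frac{P_{12}\Lambda P_{21}}{1-P_{22}\Lambda}.$$
*For every $\varepsilon>0$ there is $\eta>0$ such that, for every $K$, a single regular, causal, finite memory controller $R$ has the following properties for all $P\in\mathcal P$.*

1. *$I-P_{22}R$ has a regular, causal inverse. In particular, $R_P$ is causal and has finite incremental gain.*
2. *$\operatorname{SRG}(R_P)$ lies within $\varepsilon$ of $\operatorname{hull}N_P(\bar{\mathbb R}\times[0,1])$.*
3. *$\|R_Pw-N_P(\cdot,1)w\|_{\rm rms}\le\varepsilon$ for every $w\in\mathcal S(K,\eta)$.*

The hypothesis is reminiscent of the frequency-by-frequency bounds of quantitative feedback theory [25]. Here, no analytic function has to be fitted through the bounds. Performance on sparse spectra is set by the end of the deformation, and the SRG is bounded by the curves along the way.

*Proof.* Approximate $\Lambda$ by Bernstein polynomials in $\tau$, and then approximate their coefficients. This changes $N_P$ uniformly little over $\mathcal P$. We may therefore assume that
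$$\Lambda(\omega,\tau)=\sum_{m=1}^dc_m(\omega)\tau^m,$$
where the $c_m\in\mathcal W$ have compactly supported kernels. A change of time unit, which alters $\eta$ by a fixed factor, puts their supports in $[-1,1]$.

*A functional calculus.* We claim that for each $\varepsilon_1>0$ there is $\varepsilon_0>0$ with the following property. Suppose that $P\in\mathcal P$, that $0\le A\le I$ is self-adjoint, and that $X$ is a linear operator, with
$$\|AS_s-S_sA\|\le\varepsilon_0\quad(|s|\le1),\qquad\Big\|X-\sum c_mA^m\Big\|\le\varepsilon_0.$$
Then $I-P_{22}X$ has an inverse of norm at most $1/\varepsilon_0$. Moreover, for
$$Y=P_{11}+P_{12}X(I-P_{22}X)^{-1}P_{21},$$
the set $\kappa(\operatorname{SRG}(Y))$ lies within $\varepsilon_1$ of $\operatorname{conv}\kappa(N_P(\bar{\mathbb R}\times[0,1]))$.

Suppose not. Take counterexamples $P^i,A_i,X_i$ with $\varepsilon_0=1/i$, and pass to a subsequence with $P^i\to P$. Work in the C*-algebra of bounded sequences of operators on complex $L_2$, modulo sequences tending to zero in norm.

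Since $\|A_iS_s-S_sA_i\|\to0$ for each $s$, dominated convergence shows that $(A_i)$ commutes with convolution by every integrable kernel. By density, it commutes with every Fourier multiplier in $C(\bar{\mathbb R})$. The joint functional calculus gives a unital *-homomorphism $\pi$ on $C(\bar{\mathbb R}\times[0,1])$, which sends functions of $\omega$ to multipliers and $\tau$ to $(A_i)$.

We have $(X_i)=\pi(\Lambda)$, and $1-P_{22}\Lambda$ is invertible. Hence the operators $I-P^i_{22}X_i$ are eventually invertible with bounded inverses, and $(Y_i)=\pi(N_P)$.

For any unit vectors $\delta_i$, the limit of $\langle\delta_i,Z_i\delta_i\rangle$ along a free ultrafilter is a state on the algebra. Its composition with $\pi$ is a probability measure $\mu$, so
$$\lim_i\big(\langle\delta_i,Y_i\delta_i\rangle,\ \|Y_i\delta_i\|^2\big)=\int\kappa(N_P)\,d\mu.$$
This point lies in the required convex hull. As $N_{P^i}\to N_P$ uniformly, this contradicts the choice of counterexamples and proves the claim.

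*The controller.* Put $\Lambda_1=\sum c_m$. By Wiener's lemma, a nowhere vanishing element of $\mathcal W$ is invertible in $\mathcal W$. By compactness, the responses $(1-P_{22}\Lambda_1)^{-1}P_{21}$ have a common bound $M\ge1$ in $\mathcal W$. Take $B_m$ from Proposition 3, with a tolerance $\varepsilon_2$, and set
$$Ry=M\sum_{m=1}^dc_mB_m(y/M).$$
The delay of $B_m$ covers the anticipation of $c_m$. Thus $R$ is regular and causal, and has finite memory. For small $\varepsilon_2$, the claim applies to $X=DR(y)$ for every $y\in L_2$.

*Stability.* Put $\Phi=I-P_{22}R$. By the claim and the Hadamard–Lévy theorem, $\Phi$ has a regular inverse with incremental gain at most $1/\varepsilon_0$.

The set of $y$ for which $D\Phi(y)^{-1}$ is causal is closed, and it is open by the Neumann series. It contains zero, since $D\Phi(0)=I$. Every derivative of $\Phi^{-1}$ is therefore causal. Integration along segments shows that $\Phi^{-1}$ is causal, which proves the first property.

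*The SRG.* Every linearization of $R_P$ is an operator $Y$ as in the claim. The closed $\varepsilon_1$-neighbourhood of a convex set is convex. Proposition 1 therefore gives the second property, if $\varepsilon_1$ is small enough.

*The response.* Let $w\in\mathcal S(K,\eta)$, and let $y^*$ be $(1-P_{22}\Lambda_1)^{-1}P_{21}w$, truncated to $t\ge0$. The truncation has no effect in the rms seminorm, even after filtering by elements of $\mathcal W$. We have $y^*/M\in\mathcal S(K,\eta)$, so Proposition 3 gives
$$\|Ry^*-\Lambda_1y^*\|_{\rm rms}=O(\varepsilon_2),\qquad\|\Phi y^*-P_{21}w\|_{\rm rms}=O(\varepsilon_2).$$
The systems $\Phi^{-1}$ and $R$ are causal, with incremental gains bounded independently of $P$, $K$ and small $\varepsilon_2$. It follows that $\|y-y^*\|_{\rm rms}=O(\varepsilon_2)$, and then that $\|e-N_P(\cdot,1)w\|_{\rm rms}=O(\varepsilon_2)$. Taking $\varepsilon_2$ small proves the third property. ∎

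*Proof of Theorem 1.* Let $\varpi:\bar{\mathbb R}\to[-W,W]$ be continuous and odd, equal to $\omega$ on $[-W,W]$ and zero near infinity. Apply Theorem 2, with tolerance $\varepsilon/3$ and with $K$ increased to at least six, to
$$P=\begin{pmatrix}N(0)&1\\1&0\end{pmatrix},\qquad\Lambda(\omega,\tau)=N(\tau\varpi(\omega))-N(0).$$
The range of $N_P$ is exactly $N([-W,W])$. The system $R_P$ is regular and causal, and has finite memory. It has the required response, and its SRG lies within $\varepsilon/3$ of the hull.

Conversely, let $z$ be in the hull, with $\operatorname{Im}z\ge0$. By Carathéodory's theorem, $\kappa(z)=\sum\alpha_i\kappa(N(\omega_i))$ for some convex weights and at most three distinct $\omega_i\in[0,W]$. Let $u$ be a sum of cosines at these frequencies, with powers $\alpha_i/6$. Then $|u|\le1$ and $\|u\|_{\rm rms}^2=1/6$. Formula (1), applied to time averages of $u$ and $Nu$, gives $\kappa(z)$.

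Now compare the input $u1_{[0,t_1]}$ with zero. By finite memory, the output energy after $t_1$ is bounded independently of $t_1$. An SRG point in the upper half plane moves by at most $\|y-y'\|/\|\Delta u\|$ when the output increment changes from $y$ to $y'$. Letting $t_1\to\infty$, we find that $z$ is within $\sqrt6\,\varepsilon/3<\varepsilon$ of $\operatorname{SRG}(R_P)$. ∎

We illustrate Theorem 2 with disturbance rejection for plants whose phase is uncertain by anything less than a full turn.

**Corollary 2.** *Let $\mathcal G\subset\mathcal W_+$ be compact, and $\pi/2\le\theta<\pi$. Suppose that some frequency response $Q$ satisfies $GQ\ne0$ and $|\arg GQ|\le\theta$ on $[-W,W]$, for all $G\in\mathcal G$. For every $\varepsilon>0$ there is $\eta>0$ such that, for every $K$, some regular, causal, finite memory controller $R$ has the following properties for all $G\in\mathcal G$.*

1. *The sensitivity $(I+GR)^{-1}$ is causal, with incremental gain at most $1/\sin\theta+\varepsilon$.*
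2. *It reduces every $w\in\mathcal S(K,\eta)$ with spectrum supported in $[-W,W]$ to rms value at most $\varepsilon$.*

*Proof.* Choose $\theta'\in(\theta,\pi)$ close to $\theta$. By compactness, $GQ\ne0$ and $|\arg GQ|\le\theta'$ on a slightly larger band. Let $\alpha\ge0$ be an even continuous cutoff, supported in that band and equal to one on $[-W,W]$. Apply Theorem 2 with
$$P=\begin{pmatrix}1&-G\\1&-G\end{pmatrix},\qquad\Lambda=k\tau\alpha Q,\qquad k>0.$$
Then $N_P=1/(1+G\Lambda)$. The sector containing $G\Lambda$ is at distance $\sin\theta'$ from $-1$, so $|N_P|\le1/\sin\theta'$ for every $k$. As $k\to\infty$, $N_P(\cdot,1)\to0$ uniformly on $[-W,W]$ and over $\mathcal G$. ∎

The plants may have delays and right half plane zeros. For $\theta>\pi/2$, the sector allowed for the loop gain is not convex.

## VI. Conclusions

This paper has shown that the relation between the Nyquist diagram and the SRG survives, to any positive tolerance, when analyticity is dropped. On bounded signals with sparse spectra in a bounded band, a causal nonlinear system can approximate any continuous, conjugate symmetric scalar response, with an SRG close to the hull of its curve. In feedback, a deformation from a stabilizing LTI design which avoids the critical point is sufficient.

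The result is an existence theorem. The filters have very long memory, and the permitted spectral width $\eta$ is very small. We have not determined the least memory or the greatest width possible at a given tolerance. These two trade-offs are natural candidates to replace Bode's integrals in nonlinear graphical design.
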